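\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\rms}{\mathrm{rms}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Linear Speedup for Federated TD Learning\\ under Environmental Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit federated policy evaluation, in which $N$ agents run temporal difference (TD) learning with linear function approximation in different environments and average their models once every $K$ steps. Wang, Mitra, Hassani, Pappas and Anderson showed that, under Markovian sampling, the error after $T$ rounds is $\tilde{\mc O}(1/NKT)$ up to higher-order terms and a heterogeneity bias. We ask: \textit{Does this theorem need more than a single-agent argument?} We show that it does not. In a suitably weighted norm on the stacked local models, the server step is nonexpansive and the noise is small. One inequality for a single time-step, followed by an induction, then gives the full theorem, with no bound on client drift. The resulting guarantee holds for the last iterate and depends on $K$ and $T$ only through their product.
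\end{abstract}

\section{Introduction}
In federated learning \citep{mcmahan}, agents train on their own data and occasionally combine their models through a server. The hope is that $N$ agents learn $N$ times faster than one. In reinforcement learning (RL), two features make this hard to prove: each agent's samples lie on one Markovian trajectory, and different agents face different Markov decision processes (MDPs). \citet{wang} established such a speedup for a federated version of \texttt{TD}(0), called \texttt{FedTD}(0), in the presence of both features.

\paragraph{Motivation and Scope of this Work.} The proof of \citet{wang} follows the server's model from round to round. It needs perturbation theory for linear systems, a covariance calculation within each round, a recursion for the movement of the global model, a recursion for the drift of the local models, a per-round progress bound, and a weighted averaging argument. Our aim is to prove the same theorem, for the same algorithm and under the same assumptions, by an argument about as long as a single-agent analysis of \texttt{TD}(0).

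\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{A reduction to one agent.} We treat the $N$ local models as a single vector and measure it in a norm that discounts disagreement between the agents. In this norm, \texttt{FedTD}(0) is an ordinary stochastic approximation scheme with small noise, interleaved with nonexpansive maps (Lemma~\ref{lem:norm}). The times at which the agents communicate play no role in the estimates.

\item \textbf{The full theorem.} Theorem~\ref{thm:main} bounds the last iterate for every local step-size and all $N$, $K$ and $T$. It implies the main result of \citet{wang}, restated as Theorem~\ref{thm:wang}. The complete proof is in Appendices~\ref{app:virtual} and~\ref{app:main}. Beyond standard facts on finite Markov chains and convex projections, it quotes only the Markov chain tree theorem.

\item \textbf{Bias introduced by local steps.} Our local step-size is constant during a run, but is tuned to its length. Proposition~\ref{prop:bias}, which the main proof does not use, shows that such tuning is necessary.
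\end{enumerate}

\subsection{Related Work}
\begin{enumerate}
\item \textbf{Finite-Time Analysis of TD Learning.} The monotonicity of the mean TD direction is due to \citet{tvr}. We handle Markovian noise by conditioning one mixing time into the past, as do \citet{bhandari} and \citet{srikant}. We close the resulting delayed recursion by induction, following \citet{mitra}, whose proof is the single-agent model for ours.

\item \textbf{Multi-Agent and Federated RL.} \citet{khodadadian} obtained a linear speedup under Markovian sampling for identical MDPs. \citet{wang} allowed heterogeneity by means of a virtual MDP, which we also use, and \citet{zhang} extended that approach to SARSA. \citet{scafflsa,fedsarsa} expand the error over a round and estimate the resulting terms separately. \citet{zhu} analyze an algorithm with drift correction, and \citet{naskar} one that communicates at every step. These last four papers also establish convergence to the root of the averaged operator, which we do not pursue. The shortest speedup argument we know is that of \citet{tian}, for identical MDPs and one final averaging. It takes a single-agent bound as input and uses independence of the agents' iterates, which is lost at the first synchronization.

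\item \textbf{Distributed Optimization.} Viewing averaging as a projection onto the consensus subspace is standard; see, e.g., \citet{proxskip}. So is combining the error of the average with a multiple of the consensus error \citep{koloskova,huang}. There, the consensus error has its own recursion and is contracted by communication. We use the combination as a norm and run the whole single-agent proof inside it. We have not seen this use before.
\end{enumerate}

\section{Model and Problem Formulation}
A fixed policy in a finite MDP induces a Markov reward process (MRP) on a state space $\mc S$ of size $n$, with transition matrix $P$, reward function $R$ and discount factor $\gamma\in(0,1)$. Policy evaluation is the task of estimating its value function $\sum_{j\ge0}\gamma^jP^jR$.

\paragraph{TD learning with linear function approximation.} Let $\Phi\in\mathbb R^{n\times d}$ have full column rank and rows $\phi(s)^\top$ with $\|\phi(s)\|\le1$, where $\|\cdot\|$ is the Euclidean norm. The value function is approximated by $V_\theta=\Phi\theta$. After a transition from $s$ to $s'$, \texttt{TD}(0) moves $\theta$ in the direction
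\begin{equation}\label{eq:td}
\big(R(s)+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta\big)\phi(s).
\end{equation}
The \textit{TD fixed point} of the MRP is the parameter at which \eqref{eq:td} has mean zero in steady state.

\paragraph{Objective.} We wish to bound how fast an agent approaches its own TD fixed point when it shares models with agents whose MRPs are similar to its own.

\section{Heterogeneous Federated RL}
Agent $i\in[N]$ has an MRP $(P^{(i)},R^{(i)})$ on $\mc S$, with $|R^{(i)}(s)|\le R_{\max}$. It observes a trajectory $s^{(i)}_0,s^{(i)}_1,\dots$ of $P^{(i)}$ from a fixed initial state, and the $N$ trajectories are independent. The following assumptions of \citet{wang} are in force throughout.

\begin{assumption}[\textbf{Markov Kernel Heterogeneity}]\label{as:P}
$|P^{(i)}(s,s')-P^{(i')}(s,s')|\le\epsilon P^{(i)}(s,s')$ for all $i,i',s,s'$.
\end{assumption}
\begin{assumption}[\textbf{Reward Heterogeneity}]\label{as:R}
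$\|R^{(i)}-R^{(i')}\|\le\epsilon_1$ for all $i,i'$.
\end{assumption}
\begin{assumption}\label{as:mix}
Every $P^{(i)}$ is irreducible and aperiodic.
\end{assumption}

Thus $P^{(i)}$ has a stationary distribution $\pi^{(i)}$, and there are $m_i\ge1$ and $\rho_i\in(0,1)$ such that
\begin{equation}\label{eq:mix}
d_{TV}\big((P^{(i)})^\ell(s,\cdot),\pi^{(i)}\big)\le m_i\rho_i^\ell\qquad\text{for all }s\in\mc S,\ \ell\ge0.
\end{equation}
We write $\theta_i^*$ for agent $i$'s TD fixed point, and $g^{(i)}_j(\theta)$ for its direction \eqref{eq:td} on the transition $(s^{(i)}_j,s^{(i)}_{j+1})$. The $\sigma$-field $\mc F_j$ is generated by the states of all agents up to time $j$.

\subsection{Virtual Markov Decision Process}
The virtual MRP of \citet{wang} has $\bar P=\frac1N\sum_iP^{(i)}$ and $\bar R=\frac1N\sum_iR^{(i)}$. Since $\bar P\ge P^{(1)}/N$ entrywise, $\bar P$ is irreducible and has a positive stationary distribution $\bar\pi$. Put
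\[
\bar D=\mathrm{diag}(\bar\pi),\qquad \bar A=\Phi^\top\bar D(I-\gamma\bar P)\Phi,\qquad \nu=(1-\gamma)\lambda_{\min}(\Phi^\top\bar D\Phi)\in(0,1].
\]
The steady-state direction of the virtual MRP is $-\bar A(\theta-\theta^*)$, where $\theta^*$ is its TD fixed point.

Let $\mc H$ be a compact convex set containing $\theta^*$, every $\theta_i^*$ and the initial model, and let $H>0$ bound the norm of its points. Define
\[
G=R_{\max}+2H,\qquad h=4n\epsilon+\epsilon_1/G.
\]
From \eqref{eq:td}, each $g^{(i)}_j$ is $2$-Lipschitz and has norm at most $G$ on $\mc H$. In particular,
\begin{equation}\label{eq:growth}
\|g^{(i)}_j(\theta^*+x)\|\le G+2\|x\|\qquad\text{for all }x\in\mathbb R^d.
\end{equation}
The next lemma, proved in Appendix~\ref{app:virtual}, contains everything else we need about the MRPs. Its last part treats heterogeneity and imperfect mixing as one error.

\begin{lemma}[\textbf{Each agent nearly samples the virtual MRP}]\label{lem:virtual}
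For all $i\in[N]$, $x\in\mathbb R^d$ and $j\ge\ell\ge1$:
\begin{enumerate}
\item[(a)] $x^\top\bar Ax\ge\nu\|x\|^2$;
\item[(b)] $\|\theta_i^*-\theta^*\|\le hG/\nu$;
\item[(c)] $\big\|\E[g^{(i)}_j(\theta^*+x)\mid\mc F_{j-\ell}]+\bar Ax\big\|\le(h+2m_i\rho_i^\ell)(G+2\|x\|)$.
\end{enumerate}
\end{lemma}

\section{Federated TD Algorithm}
\texttt{FedTD}(0) has a local step-size $\alpha_l$ and global step-sizes $\alpha_g^{(t)}$. In round $t=0,\dots,T-1$, each agent sets $\theta^{(i)}_{t,0}=\bar\theta_t$ and takes $K$ local steps, after which the server aggregates:
\begin{align*}
\theta^{(i)}_{t,k+1}&=\theta^{(i)}_{t,k}+\alpha_l\,g^{(i)}_{tK+k}(\theta^{(i)}_{t,k}),\qquad k=0,\dots,K-1,\\
\bar\theta_{t+1}&=\Pi_{\mc H}\Big(\bar\theta_t+\frac{\alpha_g^{(t)}}{N}\sum_{i=1}^N(\theta^{(i)}_{t,K}-\bar\theta_t)\Big).
\end{align*}
Here $\Pi_{\mc H}$ is the Euclidean projection onto $\mc H$. The local models are not projected. The effective step-size of round $t$ is $\alpha_t=K\alpha_l\alpha_g^{(t)}$.

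\section{Main Result and Analysis}
Below, $C$ is a universal constant that may change between occurrences, and $\tilde{\mc O}$ hides only universal constants and powers of $\log(eKT)$.

\begin{theorem}[\textbf{Main Result}]\label{thm:main}
Run \texttt{FedTD}(0) with $\alpha_l=\eta>0$ and $\alpha_g^{(t)}\equiv1$. Let $\ell\ge1$ be an integer with $\max_im_i\rho_i^\ell\le\eta$. Then, for all $N,K,T\ge1$ and every $i\in[N]$,
\begin{equation}\label{eq:main}
\E\|\bar\theta_T-\theta_i^*\|^2\le CG^2\Big(e^{-\eta\nu KT}+\frac{\eta\ell}{\nu N}+\frac{\eta^2\ell^2}{\nu^2}+\frac{h^2}{\nu^2}\Big).
\end{equation}
\end{theorem}

To state the theorem of \citet{wang}, let $m=\max_im_i$, $\rho=\max_i\rho_i$ and $\Lambda=1+m\rho/(1-\rho)$. Let $\tau^{\mathrm{mix}}(z)$ be the least integer $j\ge0$ with $\max_im_i\rho_i^j\le z$, and put $\tau=\lceil\tau^{\mathrm{mix}}(\alpha_T^2)/K\rceil$. Define
\begin{equation}\label{eq:constants}
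c_{\mathrm{quad}}(\tau)=G^2\Lambda(1+\tau^2),\qquad c_{\mathrm{lin}}(\tau)=KG^2(1+\Lambda\tau),\qquad B=Hn\epsilon+\epsilon_1.
\end{equation}
These are no larger than the quantities of the same names computed in Appendices~D and~I of that paper, where $c_{\mathrm{lin}}$ also carries the factor $K$.

\begin{theorem}[\textbf{Linear Speedup}; {\citealp[Theorem~2]{wang}}]\label{thm:wang}
For all $N,K,T\ge1$, one can choose a fixed local step-size, strictly decreasing global step-sizes, and a convex combination $\tilde\theta_T$ of the global models so that, for every $i\in[N]$,
\begin{equation}\label{eq:wang}
\E\|V_{\tilde\theta_T}-V_{\theta_i^*}\|_{\bar D}^2\le\tilde{\mc O}\Big(\frac{\tau^2G^2+K^2}{K^2T^2}+\frac{c_{\mathrm{quad}}(\tau)}{\nu^2NKT}+\frac{c_{\mathrm{lin}}(\tau)}{\nu^4KT^2}+\frac{BG}{\nu}\Big).
\end{equation}
In fact, one can take $\tilde\theta_T=\bar\theta_T$, and the same step-sizes give
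\begin{equation}\label{eq:sharp}
\E\|\bar\theta_T-\theta_i^*\|^2\le\tilde{\mc O}\Big(\frac{G^2\Lambda}{\nu^2NKT}+\frac{G^2\Lambda^2}{\nu^4K^2T^2}+\min\Big\{\frac{G^2h^2}{\nu^2},\frac{BG}{\nu}\Big\}\Big).
\end{equation}
\end{theorem}

\paragraph{Discussion.} Both theorems are proved in Appendix~\ref{app:main}. The original form of \eqref{eq:wang} has a further nonnegative term $\Gamma^2(\epsilon,\epsilon_1)$, which turns out to be unnecessary. By \eqref{eq:sharp}, the bound \eqref{eq:wang} also holds with $c_{\mathrm{quad}}=G^2\Lambda$ and $c_{\mathrm{lin}}=G^2\Lambda^2$, neither of which involves $K$. Moreover, for a given number $KT$ of samples per agent, \eqref{eq:sharp} is the same however rarely the agents communicate.

The theorem leaves the step-sizes to be chosen, and our choice differs from the original one. We take $\alpha_l$ of order $\log(eKT)/(\nu KT)$ and keep the global step-sizes close to one, whereas \citet{wang} take $\alpha_t=8/(\nu(a+t+1))$ for an offset $a$. Their local step-size is implicitly tied to the horizon as well: the last step of their proof treats $1/\alpha_g^2$ as a constant, which for their schedule requires $\alpha_l=\mc O(1/(\nu KT))$. \textit{Could $\alpha_l$ be chosen independently of $T$?} The answer is no, even without heterogeneity.

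\begin{proposition}[\textbf{Local-Step Bias}]\label{prop:bias}
There is an instance with $N=1$ and $K=2$ on which
$\E\|V_{\tilde\theta_T}-V_{\theta_1^*}\|_{\bar D}^2\ge\alpha_l^2/2048$
for every $T$, every $\alpha_l\in(0,1]$, and every deterministic choice of positive global step-sizes and convex weights.
\end{proposition}
The proof is in Appendix~\ref{app:bias}.

\subsection{Main Technical Challenge and Overview of the Analysis}
\paragraph{Challenge.} Let $\bx=(x_1,\dots,x_N)$ collect the agents' errors. Write $\bar x=\frac1N\sum_ix_i$ and $\|\bx\|_{\rms}^2=\frac1N\sum_i\|x_i\|^2$. The quantity $\|\bx\|_{\rms}$ obeys a closed recursion, but does not register that independent noises cancel. The quantity $\|\bar x\|$ registers the cancellation, but its recursion involves the individual $x_i$. This is the usual reason for bounding client drift.

\paragraph{Proof Sketch for Theorem~\ref{thm:main}.} We interpolate between the two. For $\kappa\in(0,1]$, define
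\begin{equation}\label{eq:norm}
\langle\bx,\by\rangle_\kappa=(1-\kappa^2)\,\bar x^\top\bar y+\frac{\kappa^2}{N}\sum_{i=1}^Nx_i^\top y_i.
\end{equation}
In the associated norm, the server step is nonexpansive and the virtual dynamics still contract at rate $\nu$. The noise has size about $G(\kappa+N^{-1/2})$, while the Lipschitz constant rises from $2$ to $2/\kappa$. The single-agent argument tolerates a Lipschitz constant of order $\sqrt{\nu/(\eta\ell)}$. Leaving heterogeneity aside, we may therefore take $\kappa^2$ of order $1/N+\eta\ell/\nu$. The single-agent error floor, $\eta\ell/\nu$ times the squared noise, then gives the two middle terms of \eqref{eq:main}.

\section{Conclusion}
After a change of norm, the linear speedup of \texttt{FedTD}(0) under Markovian sampling, local updates and heterogeneity follows from a single-agent argument. Linearity enters at one point: $\bar A$ commutes with averaging, and so remains monotone for \eqref{eq:norm}. Finding a substitute for this step for nonlinear updates, such as Q-learning, is a natural next question.

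\appendix

\section{Properties of the Virtual MDP: Proof of Lemma~\ref{lem:virtual}}\label{app:virtual}
Let $\xi^{(i)}(s,s')=\pi^{(i)}(s)P^{(i)}(s,s')$ and $\bar\xi(s,s')=\bar\pi(s)\bar P(s,s')$ be the steady-state laws of a transition.

\textbf{(a)} Put $v=\Phi x$. Both marginals of $\bar\xi$ equal $\bar\pi$, so Cauchy--Schwarz gives
\[
x^\top\bar Ax=\E_{\bar\xi}\big[v(s)^2-\gamma v(s)v(s')\big]\ge(1-\gamma)\|v\|_{\bar D}^2\ge\nu\|x\|^2.
\]

\textbf{(b) and (c)} We first derive a form of the perturbation bound of \citet{ocinneide}. The Markov chain tree theorem \citep{tree} states that the stationary distribution of an irreducible stochastic matrix $P$ is proportional to $(W_s(P))_{s\in\mc S}$. Here $W_s(P)$ is the sum, over all spanning trees on $\mc S$ directed towards $s$, of the product of the $n-1$ entries of $P$ on the edges of the tree.

Assumption~\ref{as:P} gives $P^{(i')}\le(1+\epsilon)P^{(i)}$ entrywise. Averaging over either index shows that the entries of $P^{(i)}$ and $\bar P$ agree within a factor $1+\epsilon$. Hence $W_s(P^{(i)})$ and $W_s(\bar P)$ agree within a factor $(1+\epsilon)^{n-1}$, and
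\[
\xi^{(i)}\ge(1+\epsilon)^{-(2n-1)}\bar\xi\ge(1-2n\epsilon)\bar\xi,
\qquad\text{so}\qquad
\|\xi^{(i)}-\bar\xi\|_1=2\sum_{s,s'}\big(\bar\xi-\xi^{(i)}\big)_+(s,s')\le4n\epsilon.
\]
Fix $\theta$, and let $c\ge G$ bound the norm of agent $i$'s direction at $\theta$ over all transitions. Replacing $\xi^{(i)}$ by $\bar\xi$ changes the mean of this direction by at most $4n\epsilon c$. Replacing $R^{(i)}$ by $\bar R$ then changes it by at most $\epsilon_1$. So agent $i$'s steady-state direction is within $hc$ of $-\bar A(\theta-\theta^*)$.

For (b), take $\theta=\theta_i^*$ and $c=G$ to get $\|\bar A(\theta_i^*-\theta^*)\|\le hG$, and apply (a). For (c), take $\theta=\theta^*+x$ and $c=G+2\|x\|$. By independence of the agents and \eqref{eq:mix}, the law of $(s^{(i)}_j,s^{(i)}_{j+1})$ given $\mc F_{j-\ell}$ is within $2m_i\rho_i^\ell$ of $\xi^{(i)}$ in $\|\cdot\|_1$. This adds at most $2m_i\rho_i^\ell c$ to the error. \qed

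\section{Proof of the Main Results}\label{app:main}

\subsection{The Weighted Norm}
We work in the setting of Theorem~\ref{thm:main}, and put $\delta=h+2\eta$. Since $\|\bar x\|\le\|\bx\|_{\rms}$, the norm defined by \eqref{eq:norm} satisfies
\begin{equation}\label{eq:compare}
\max\{\|\bar x\|,\ \kappa\|\bx\|_{\rms}\}\le\|\bx\|_\kappa\le\|\bx\|_{\rms}.
\end{equation}
For random $\bx$, write $\|\bx\|_{L^2}=(\E\|\bx\|_\kappa^2)^{1/2}$. For $j=tK+k$ with $0\le k<K$, stack the errors and the directions:
\[
\be_j=\big(\theta^{(i)}_{t,k}-\theta^*\big)_{i\in[N]},\qquad \bg_j(\bx)=\big(g^{(i)}_j(\theta^*+x_i)\big)_{i\in[N]}.
\]
Then $\be_j$ is $\mc F_j$-measurable, $\|\be_{KT}\|_\kappa=\|\bar\theta_T-\theta^*\|$, and the algorithm reads
\begin{equation}\label{eq:rec}
\be_{j+1}=\Psi_j\big(\be_j+\eta\,\bg_j(\be_j)\big).
\end{equation}
Here $\Psi_j$ is the identity unless $K$ divides $j+1$, in which case every block of $\Psi_j(\bx)$ equals $\Pi_{\mc H}(\theta^*+\bar x)-\theta^*$.

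\begin{lemma}[\textbf{\texttt{FedTD}(0) as a single agent}]\label{lem:norm}
Suppose $\max\{\delta,N^{-1/2}\}\le\kappa\le1$. With respect to $\|\cdot\|_\kappa$:
\begin{enumerate}
\item[(a)] $\Psi_j$ is nonexpansive and $\Psi_j(0)=0$;
\item[(b)] $\bg_j$ is $(2/\kappa)$-Lipschitz;
\item[(c)] $\|\bg_j(0)\|_{L^2}\le2\kappa G$ for $j\ge\ell$;
\item[(d)] $\E\big[\langle\bx,\bg_j(\bx)+\nu\bx\rangle_\kappa\mid\mc F_{j-\ell}\big]\le\delta\|\bx\|_\kappa\big(G+2\|\bx\|_\kappa/\kappa\big)$ for $j\ge\ell$ and every $\mc F_{j-\ell}$-measurable $\bx$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) At a synchronization, $\|\Psi_j(\bx)-\Psi_j(\by)\|_\kappa\le\|\bar x-\bar y\|\le\|\bx-\by\|_\kappa$. Also $\Pi_{\mc H}(\theta^*)=\theta^*$.

(b) The map $\bg_j$ is $2$-Lipschitz for $\|\cdot\|_{\rms}$. Apply \eqref{eq:compare}.

(c) The blocks of $\bg_j(0)$ are independent and have norm at most $G$. Their means have norm at most $\delta G$ by Lemma~\ref{lem:virtual}(c). So their average has second moment at most $\delta^2G^2+G^2/N$, and $\|\bg_j(0)\|_{L^2}^2\le(\delta^2+1/N+\kappa^2)G^2\le3\kappa^2G^2$.

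(d) Let $\mathbf A\bx=(\bar Ax_i)_i$. Its blocks have average $\bar A\bar x$, so Lemma~\ref{lem:virtual}(a), applied to both terms of \eqref{eq:norm}, gives $\langle\bx,\mathbf A\bx\rangle_\kappa\ge\nu\|\bx\|_\kappa^2$. By Lemma~\ref{lem:virtual}(c),
\[
\big\|\E[\bg_j(\bx)\mid\mc F_{j-\ell}]+\mathbf A\bx\big\|_{\rms}\le\delta(G+2\|\bx\|_{\rms}).
\]
Conclude by Cauchy--Schwarz and \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Set
\[
p=\frac\delta\nu,\qquad q=\frac{\eta\ell}{\nu},\qquad\kappa=\max\big\{N^{-1/2},\,32p,\,15\sqrt q\big\},\qquad \mc E=G^2(8p^2+56q\kappa^2).
\]
Note that $p\le h/\nu+2q$. If $\kappa>1$, then $q^2+h^2/\nu^2$ exceeds a universal positive constant, and \eqref{eq:main} follows from $\|\bar\theta_T-\theta_i^*\|\le2H\le G$. So assume $\kappa\le1$. Then Lemma~\ref{lem:norm} applies, and $\eta\ell\le1/225$. Write $u_j=\|\be_j\|_{L^2}$.

\paragraph{Per-step progress.} Fix $j\ge2\ell$, and put $M=\max_{j-\ell\le r\le j}u_r$ and $w=\kappa G+M/\kappa$. By Lemma~\ref{lem:norm}(b,c),
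\begin{equation}\label{eq:dir}
\|\bg_r(\be_r)\|_{L^2}\le2w\qquad\text{for }j-\ell\le r\le j.
\end{equation}
Let $\by=\Psi_{j-1}\circ\dots\circ\Psi_{j-\ell}(\be_{j-\ell})$, which is where the iterate would be if the last $\ell$ TD updates were skipped. It is $\mc F_{j-\ell}$-measurable. By Lemma~\ref{lem:norm}(a), step $r$ increases the distance between the true run and this one by at most $\eta\|\bg_r(\be_r)\|_\kappa$. Hence
\[
\|\by\|_{L^2}\le M,\qquad\|\be_j-\by\|_{L^2}\le2\eta\ell w.
\]
Define $f(\bx)=\langle\bx,\bg_j(\bx)+\nu\bx\rangle_\kappa$. Lemma~\ref{lem:norm}(d) gives $\E f(\by)\le\delta(GM+2M^2/\kappa)$. By Lemma~\ref{lem:norm}(b) and $\nu\le1$,
\begin{align*}
f(\be_j)-f(\by)&=\langle\be_j-\by,\ \bg_j(\be_j)+\nu\be_j\rangle_\kappa+\langle\by,\ \bg_j(\be_j)-\bg_j(\by)+\nu(\be_j-\by)\rangle_\kappa\\
&\le\|\be_j-\by\|_\kappa\big(\|\bg_j(\be_j)\|_\kappa+\|\be_j\|_\kappa+3\|\by\|_\kappa/\kappa\big).
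\end{align*}
By Cauchy--Schwarz, the last line has expectation at most $2\eta\ell w\cdot6w$. Now square \eqref{eq:rec}, using Lemma~\ref{lem:norm}(a) and \eqref{eq:dir}:
\begin{align}
u_{j+1}^2&\le(1-2\eta\nu)u_j^2+2\eta\,\E f(\be_j)+4\eta^2w^2\notag\\
&\le(1-2\eta\nu)u_j^2+\eta\nu\big(2pGM+4pM^2/\kappa+28qw^2\big)\notag\\
&\le(1-2\eta\nu)u_j^2+\eta\nu\big(M^2/2+\mc E\big).\label{eq:step}
\end{align}
The last line adds three bounds, the second and third of which use the choice of $\kappa$:
\[
2pGM\le\frac{M^2}8+8p^2G^2,\qquad\frac{4pM^2}\kappa\le\frac{M^2}8,\qquad28qw^2\le56q\kappa^2G^2+\frac{M^2}4.
\]

\paragraph{Induction.} We claim that, for all $j\ge0$,
\[
u_j^2\le U_j:=4G^2(1-\eta\nu)^{j-2\ell}+\mc E.
\]
The largest block norm of $\be_0$ is at most $G$. The maps $\Psi_j$ do not increase the largest block norm. By \eqref{eq:growth}, a TD update increases it by at most $5\eta G$ as long as it is at most $2G$. Since $10\eta\ell\le1$, we get $u_j^2\le4G^2\le U_j$ for $j\le2\ell$.

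Suppose the claim holds up to some $j\ge2\ell$. Since $(1-\eta\nu)^{2\ell}\ge1-2\eta\nu\ell\ge1/2$, we have $M^2\le U_{j-\ell}\le2U_j$. Then \eqref{eq:step} gives
\[
u_{j+1}^2\le(1-\eta\nu)U_j+\eta\nu\mc E=U_{j+1},
\]
which proves the claim. Taking $j=KT$,
\[
\E\|\bar\theta_T-\theta^*\|^2\le8G^2e^{-\eta\nu KT}+\mc E.
\]
Finally, $q\le1$ and $p\le h/\nu+2q$ give $\mc E\le CG^2(q/N+q^2+h^2/\nu^2)$. Together with Lemma~\ref{lem:virtual}(b), this yields \eqref{eq:main}. \qed

\subsection{Parameter Selection: Proof of Theorem~\ref{thm:wang}}
Let $L=\log(eKT)$, and let $\ell$ be the least positive integer with $\max_im_i\rho_i^\ell\le1/(KT)$. Choose
\[
\alpha_l=\eta=\frac{2L}{\nu KT}\ge\frac1{KT},\qquad\alpha_g^{(t)}=\frac a{a+t},\qquad\tilde\theta_T=\bar\theta_T.
\]
The left side of \eqref{eq:main} is a finite sum, over trajectories, of continuous functions of $\alpha_g^{(0)},\dots,\alpha_g^{(T-1)}$. These step-sizes tend to $1$ as $a\to\infty$. We can therefore fix $a\ge T$ so large that \eqref{eq:main} holds for every $i$, with $C$ doubled.

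The error never exceeds $4H^2$, so the last term of \eqref{eq:main} may be capped at $H^2$. Moreover, $\min\{G^2h^2/\nu^2,H^2\}\le GHh/\nu\le4BG/\nu$. Since $e^{-\eta\nu KT}\le(KT)^{-2}\le\eta^2\ell^2/\nu^2$, we obtain
\begin{equation}\label{eq:tuned}
\E\|\bar\theta_T-\theta_i^*\|^2\le C\Big(\frac{G^2\ell L}{\nu^2NKT}+\frac{G^2\ell^2L^2}{\nu^4K^2T^2}+\min\Big\{\frac{G^2h^2}{\nu^2},\frac{BG}\nu\Big\}\Big).
\end{equation}
For $j\ge\Lambda L$, using $(1-\rho)\Lambda\ge1$,
\[
m\rho^j=(m\rho)\rho^{j-1}\le e^{m\rho-(1-\rho)(j-1)}=e^{-(1-\rho)(j-\Lambda)}\le e^{1-L}=1/(KT).
\]
Thus $\ell\le2\Lambda L$, which proves \eqref{eq:sharp}.

For \eqref{eq:wang}, note that $\|V_\theta-V_{\theta'}\|_{\bar D}\le\|\theta-\theta'\|$. It only remains to compare the middle term of \eqref{eq:tuned} with the coefficient $c_{\mathrm{lin}}$ in \eqref{eq:constants}.
\begin{itemize}
\item If $\alpha_T\le1/2$, then $m_i\rho_i^{rK\tau}\le(m_i\rho_i^{K\tau})^r\le4^{-r}$ for all integers $r\ge1$. Taking $r=\lceil L\rceil$ gives $\ell\le2K\tau L$, so $G^2\ell^2/K\le4L^2G^2\Lambda\tau\le4L^2c_{\mathrm{lin}}(\tau)$.
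\item If $\alpha_T>1/2$, then $\nu T<4L$, so $c_{\mathrm{lin}}(\tau)/(\nu^4KT^2)\ge G^2/(16L^2)$. In this case \eqref{eq:wang} holds because its left side is at most $G^2$. \qed
\end{itemize}

\section{Local-Step Bias: Proof of Proposition~\ref{prop:bias}}\label{app:bias}
Take $\mc S=\{0,1\}$, all transition probabilities equal to $1/2$, $\phi(s)=R(s)=s$ and $\gamma=1/2$. Then $\theta_1^*=\theta^*=4/3$. Let $\mc H=[1,4/3]$ and $\bar\theta_0=1$, and start the chain at state $1$. Put $y_t=\theta^*-\bar\theta_t\ge0$. We show by induction that $\E y_t\ge\alpha_l/32$, which is true for $y_0=1/3$.

Let $x_0,x_1,x_2$ be the states visited in round $t$. Then $\E x_0\ge1/2$, and $x_1,x_2$ are independent fair bits, independent of the past. For $k=0,1$, put $A_k=x_k(1-x_{k+1}/2)\in[0,1]$ and $g_k(\theta)=x_k-A_k\theta$. Composing the two local steps gives
\[
\bar\theta_{t+1}=\Pi_{\mc H}\big(\bar\theta_t+\alpha_tv(\bar\theta_t)\big),\qquad v=\tfrac12\big[(1-\alpha_lA_1)g_0+g_1\big].
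\]
The affine function $v$ has slope in $[-1,0]$, and $v(1)\ge0$. Since $g_k(\theta^*)=x_k(2x_{k+1}-1)/3$ has mean zero,
\[
\E v(\theta^*)=-\tfrac12\alpha_l\,\E[A_1g_0(\theta^*)]=-\alpha_l\,\E[x_0]/16\le-\alpha_l/32.
\]

If $\alpha_t\le1$, the point being projected is at least $1$, so projection cannot increase it. As $v(\bar\theta_t)\le v(\theta^*)+y_t$, we get $\E y_{t+1}\ge(1-\alpha_t)\E y_t+\alpha_t\alpha_l/32\ge\alpha_l/32$.

If $\alpha_t>1$, consider the event $\{x_1=1-x_0,\ x_2=0\}$, which has probability $1/4$. On it, $v(\theta)=(1-\theta)/2$, so $\bar\theta_{t+1}\le(1+\bar\theta_t)/2\le7/6$. Hence $\E y_{t+1}\ge1/24\ge\alpha_l/32$.

Every convex combination therefore satisfies $\E[\theta^*-\tilde\theta_T]\ge\alpha_l/32$. Since $\|V_{\tilde\theta_T}-V_{\theta^*}\|_{\bar D}^2=\frac12(\tilde\theta_T-\theta^*)^2$, Jensen's inequality completes the proof. \qed

\end{document}
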